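\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ox}{\overline{x}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{Quasar-Convexity in Sparse Recovery: A Sharp Gaussian Measurement Threshold for Fixed Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The proximal point algorithm contracts linearly on strongly quasar-convex functions. We determine how far this theory reaches in sparse recovery, where an $s$-sparse vector $\ox\in\R^n$ is sought by minimizing a regularizer $h$ on $K=\{x:Ax=A\ox\}$. Here $A$ is an $m\times n$ Gaussian matrix and $h$ is fixed in advance. Let $m_1$ be the Donoho--Tanner threshold of the $\ell_1$ norm. We prove: (i) for every real-valued Borel function $h$ and $m\le m_1-s-C\sqrt{m_1}\ln m_1$, there is an $s$-sparse $\ox$ such that, with high probability, $h$ fails to be quasar-convex on $K$ with unique minimizer $\ox$. If $h$ is lower semicontinuous and bounded below, the contraction estimate itself fails for small step sizes. (ii) If $n/s\to\infty$ and $s\ge\ln^2(n/s)$, then $m_1-(1-o(1))s$ measurements make an explicit regularizer strongly quasar-convex on $K$, with high probability for each fixed signal, whereas quasiconvex regularizers need $m_1-o(s)$. In this regime, passing from convexity to quasar-convexity saves asymptotically exactly one measurement per nonzero entry.
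\end{abstract}

\section{Introduction}

Let $1\le s<n$, let $\Sigma_s$ be the set of vectors of $\R^n$ with at most $s$ nonzero entries, and let $A\in\R^{m\times n}$ have independent standard Gaussian entries. We consider the recovery of $\ox\in\Sigma_s$ through the problem
\begin{equation}\label{main:p}
\min_{x\in K}\,h(x),\qquad K:=\{x\in\R^n:\ Ax=A\ox\}.
\end{equation}
The \emph{regularizer} $h:\R^n\to\R$ may depend on $n$, $s$ and $m$, but not on $A$ or $\ox$. Applied to \eqref{main:p}, the proximal point algorithm (PPA) with step sizes $\beta_k>0$ reads
\[
x^{k+1}\in\Prox_{\beta_kh}(K,x^k):={\rm argmin}_{x\in K}\Big(h(x)+\frac1{2\beta_k}\|x-x^k\|^2\Big).
\]

De Brito, Lara and Liu \cite{BLL} carried the convex convergence theory of PPA over to nonsmooth quasar-convex functions. If $h$ is lower semicontinuous (lsc) and $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\ox$, the proof of \cite[Theorem 18]{BLL} gives
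\begin{equation}\label{contr}
\|p-\ox\|\le\frac{\|z-\ox\|}{\sqrt{1+c\beta}},\quad\forall\,\beta>0,\ \forall\,z\in K,\ \forall\,p\in\Prox_{\beta h}(K,z),
\end{equation}
with $c=\kappa\gamma+\kappa^2\gamma/(2-\kappa)$. Their first example, motivated by sparse optimization, is the $\ell_p$ penalty with $0<p<1$, which is quasar-convex with respect to the origin \cite[Example 8]{BLL}. To apply the theory to \eqref{main:p}, however, one needs quasar-convexity on $K$ with respect to the unknown signal. We ask how many measurements this requires for the best possible $h$.

Two benchmarks are known. Let $G_1$ be a standard Gaussian variable and put
\begin{equation}\label{def:M}
M:=\min_{\nu\ge0}\big\{s\nu^2+(n-s)\,\E(|G_1|-\nu)_+^2\big\}.
\end{equation}
The $\ell_1$ norm has its phase transition at $m_1:=M+s$, which is about $2s\ln(n/s)$ for large $n/s$ \cite{ALMT,CRPW,DT}. On the other hand, for global $\ell_p$ minimization the coefficient of $s\ln(n/s)$ vanishes as $p\downarrow0$ \cite{CS}. One could therefore hope for a large gain from quasar-convexity.

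The earlier results known to us do not decide this question. The continuations \cite{ABKLY,BLY,KL} of \cite{BLL} treat other proximal schemes and larger classes of functions and operators, and \cite{MR} accelerates smooth constrained problems; in all of them the geometry is a hypothesis. Loh and Wainwright \cite{LW} control all stationary points of certain nonconvex penalties with a sample size of order $s\ln n$. The closest lower bound is that of Celentano and Montanari \cite{CM}, which holds simultaneously for a wide class of symmetric \emph{convex} penalties. Our lower bound needs no convexity, symmetry, separability or continuity.

\medskip

{\bf Our Contribution}: We show that the answer is $M=m_1-s$, up to lower order terms. First, for all $n$ and $s$ and every Borel regularizer, quasar-convexity with unique minimizer $\ox$ fails with high probability for some $\ox\in\Sigma_s$ once $m\le M-C\sqrt M\ln m_1$, whatever the modulus $\kappa$ (Theorem \ref{thm:lower}). Second, for lsc regularizers that are bounded below, estimate \eqref{contr} fails on the same event for every $c>0$ (Proposition \ref{prop:ppa}). Thus no weakening of the hypothesis of \cite[Theorem 18]{BLL} can extend that estimate below $M$. Third, if $n/s\to\infty$ and $s\ge\ln^2(n/s)$, then $M+o(s)$ measurements suffice, with high probability for each fixed signal, to make the square of a two-level $\ell_1$ penalty strongly quasar-convex on $K$ (Theorem \ref{thm:upper}). In the same regime, quasiconvex regularizers need $M+s-o(s)$ measurements merely to have $\ox$ as unique minimizer (Proposition \ref{prop:qcx}).

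The lower bound rests on the following observation. A point $x$ can be written in many ways as a sparse signal plus a direction which shrinks all nonzero entries of that signal at the same speed and preserves the $\ell_1$ norm. With suitable weights these directions average to zero. Short steps towards the corresponding signals then form closed polygons, along which no function can keep decreasing. Such directions begin to appear in $\ker A$ when $m$ falls below $M$.

Section \ref{sec:02} collects definitions and known tools. Section \ref{sec:03} proves the lower bounds. Section \ref{sec:04} gives the matching example and the consequences for PPA, and Section \ref{sec:05} lists open questions.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to an index set $S$, and $t_+=\max\{t,0\}$. The vector $G$ is standard Gaussian in $\R^n$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The letter $C$ denotes positive absolute constants, which may change from line to line.

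\begin{definition}[{\cite[Definition 1]{BLL}; see also \cite{HSS}}]\label{def:quasar}
Let $\kappa\in\,]0,1]$ and $\gamma\ge0$. The function $h$ is $(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\ox\in{\rm argmin}_Kh$ if, for all $x\in K$ and $\lambda\in[0,1]$,
\[
h(\lambda\ox+(1-\lambda)x)\le\kappa\lambda h(\ox)+(1-\kappa\lambda)h(x)-\lambda\Big(1-\frac\lambda{2-\kappa}\Big)\frac{\kappa\gamma}2\|x-\ox\|^2 .
\]
It is called strongly quasar-convex if $\gamma>0$, and $\kappa$-quasar-convex if $\gamma=0$.
\end{definition}

Our lower bound concerns the cone of \emph{bad directions}
\[
B(\ox):=\{v\ne0:\ h(\ox+t_2v)\le h(\ox+t_1v)\ \text{for some }0<t_1<t_2\}.
\]
For Borel $h$, this set and the events defined from it below are analytic sets or complements of such, so they are measurable for the completion of every Borel measure that we use.

\begin{remark}\label{rem:bad}
If $\ox$ is the unique minimizer of $h$ on $K$ and $h$ is $\kappa$-quasar-convex on $K$ with respect to $\ox$, then $\ker A\cap B(\ox)=\emptyset$. Indeed, for $v\in\ker A\setminus\{0\}$, Definition \ref{def:quasar} with $x=\ox+t_2v$ and $\lambda=1-t_1/t_2$ gives $h(\ox+t_1v)<h(x)$.
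\end{remark}

\begin{example}{\bf (The $\ell_p$ penalty)}
Let $h(x)=\sum_i|x_i|^p$ with $0<p<1$, let $\ox_i\neq0$ and let $m<n$. Almost surely some $v\in\ker A$ has $v_i\ox_i<0$. The left derivative of $t\mapsto h(\ox+tv)$ at $t=-\ox_i/v_i$ is $-\infty$, so $v\in B(\ox)$. Hence this penalty needs $n$ measurements to be quasar-convex on $K$ with unique minimizer $\ox$.
\end{example}

Let $D\subset\R^n$ be a polyhedral cone with polar $D^\circ$, and let $B$ be a Borel set invariant under positive scaling. Writing $\mathcal N_L$ for the standard Gaussian measure on a subspace $L$, the \emph{curvature measures} of $D$ are
\begin{equation}\label{curv}
V_j(D,B):=\sum_F\mathcal N_{{\rm span}F}(F\cap B)\,\mathcal N_{F^\perp}(D^\circ\cap F^\perp),
\end{equation}
where $F$ runs over the $j$-dimensional faces (see \cite{Ame}). Put $V_j(D):=V_j(D,\R^n)$. We use five published facts.

\begin{itemize}
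\item[(F1)] The numbers $V_j(D)$ form a probability distribution with mean
\[
\delta(D)=\E\max_{v\in D}\big(2\langle G,v\rangle-\|v\|^2\big)=n-\E\dist^2(G,D)
\]
and variance at most $2\delta(D)$ \cite[Proposition 4.3 and Theorem 4.5]{MT}. The cone of nondecreasing vectors of $\R^s$ has $\delta=\sum_{i\le s}1/i$ \cite{ALMT}.

\item[(F2)] Glasauer's local kinematic formula \cite[Theorem 6.5.6]{SW}, applied to a subspace, gives $\E V_i(D\cap\ker A,B)=V_{m+i}(D,B)$ for $1\le i\le n-m$. Summing over $i$,
\begin{equation}\label{crofton}
\PP\big(\ker A\cap D\cap B\text{ contains a nonzero vector}\big)\ge\sum_{j>m}V_j(D,B).
\end{equation}
By inner approximation, \eqref{crofton} also holds for analytic $B$.

\item[(F3)] If $\Omega$ is a nonempty set of unit vectors, $w(\Omega):=\E\sup_{v\in\Omega}\langle G,v\rangle$, $b\ge0$ and $m\ge(w(\Omega)+b)^2+1$, then $\PP(\ker A\cap\Omega\ne\emptyset)\le e^{-b^2/2}$ (Gordon \cite{Gor}; see \cite[Corollary 3.3]{CRPW}).

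\item[(F4)] Let $X,Y$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. Among measurable sets $U$ of given Gaussian measure, half-spaces minimize $\PP(X\in U,\,Y\notin U)$ \cite{Bor}.

\item[(F5)] If a real random variable $X$ has a log-concave density and $\E X^2\le1$, then $\PP(|X|>R)\le e^{1-R}$ for $R>1$ \cite[Lemma 5.17]{LV}.
\end{itemize}

For $\nu\ge0$, let $f_\nu$ be the probability density on $]0,+\infty[$ proportional to $e^{-u^2/2-\nu u}$, and let $a(\nu)$ be its mean. This is the law of $|G_1|-\nu$ given $|G_1|>\nu$. Throughout the paper, $\mu$ is the minimizer in \eqref{def:M} and $y_i:=(|G_i|-\mu)_+$.

\begin{lemma}\label{lem:mom}
The following assertions hold:
\begin{itemize}
\item[$(a)$] If $\xi$ has density $f_\nu$ and $a=a(\nu)$, then $\nu a\le1$, $f_\nu\le1/a$ and $\E\xi^2\le2a^2$.
\item[$(b)$] We have $\mu>0$ and, for sums over $n-s$ indices,
\[
\E\sum y_i=s\mu,\qquad\E\sum y_i^2=M-s\mu^2\le2s,\qquad\E\sum y_i^4\le24s/\mu^2 .
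\]
Moreover, $\mu^2=2\ln(n/s)-3\ln\ln(n/s)+O(1)$ as $n/s\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Since $-f_\nu'=(u+\nu)f_\nu$, integration by parts gives $f_\nu(0^+)=a+\nu$ and
\begin{equation}\label{ibp}
\E\xi^{p+2}+\nu\,\E\xi^{p+1}=(p+1)\,\E\xi^p,\quad p\ge0.
\end{equation}
The case $p=0$ yields $a(a+\nu)\le1$, which proves the first two bounds. The function $a(\cdot)$ decreases, because its derivative is minus a variance. Hence $\E(\xi-u)_+=a(\nu+u)\PP(\xi>u)\le a\PP(\xi>u)$, and integrating over $u>0$ gives $\E\xi^2\le2a^2$.

$(b)$ The function in \eqref{def:M} is strictly convex with negative derivative at $0$, and the first identity is its stationarity condition. The two bounds follow from $\E\xi^{p+1}\le(p+1)\E\xi^p/\mu$, a consequence of \eqref{ibp}. Finally, $\E y_1\sim2\varphi(\mu)/\mu^2$ as $\mu\to\infty$, so the first identity gives $\mu^3e^{\mu^2/2}\sim\sqrt{2/\pi}\,n/s$.
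\end{proof}

\section{Lower Bounds for Arbitrary Regularizers}\label{sec:03}

\subsection{Closed Polygons and Bad Directions}

We start with two deterministic lemmas. The first says that, at almost every point, descent directions drawn from a finite family of smooth fields cannot surround the origin. It assumes nothing about the function.

\begin{lemma}\label{lem:cycle}
Let $X\subset\R^N$ be an affine subspace with direction space $L\neq\{0\}$, let $v_1,\dots,v_r:X\to L$ be of class $C^1$ and let $H:X\to\R$. Suppose that $F\subset X$ is measurable and that every $x\in F$ satisfies
\begin{itemize}
\item[$(i)$] the origin is interior, relative to $L$, to ${\rm conv}\{v_1(x),\dots,v_r(x)\}$;
\item[$(ii)$] $H(x-\lambda v_i(x))<H(x)$ for all $i$ and all $\lambda\in\,]0,1[$.
\end{itemize}
Then $F$ has Lebesgue measure zero in $X$.
\end{lemma}

\begin{proof}
Otherwise $F$ contains a density point $z$. By $(i)$, the vectors $v_i(z)$ span $L$ and $\sum_iw_iv_i(z)=0$ for some $w_1,\dots,w_r>0$. For $\varepsilon\in\R$, $u\in L$ and $c\in\R^r$, put
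\[
u_0=u,\qquad u_i=u_{i-1}-c_iv_i(z+\varepsilon u_{i-1}),\quad i=1,\dots,r.
\]
At $\varepsilon=0$ we have $u_r-u_0=-\sum_ic_iv_i(z)$. Choose a basis of $L$ among the $v_i(z)$ and freeze the other coefficients at $w_i$. The implicit function theorem then gives a $C^1$ map $c(\varepsilon,u)$, defined near $(0,0)$, with $c(0,u)=w$ and $u_r=u_0$.

On a small closed ball $Q\subset L$ about $0$, each map $u\mapsto u_i$ converges in $C^1$ to a translation as $\varepsilon\to0$. For small $\varepsilon$ it is therefore injective, has Jacobian at least $1/2$, and takes values in a fixed ball. Since $z$ is a density point, the measure of $\{u\in Q:z+\varepsilon u_i\notin F\}$ tends to $0$. So for some $\varepsilon>0$ and $u\in Q$, all points $x_i=z+\varepsilon u_i$ lie in $F$ and all $\varepsilon c_i$ lie in $]0,1[$. As $x_i=x_{i-1}-\varepsilon c_iv_i(x_{i-1})$, condition $(ii)$ gives $H(x_r)<\dots<H(x_0)$. This contradicts $x_r=x_0$.
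\end{proof}

Let $j\ge1$ and $N=s+j$. For $x\in\R^N$ and $S\subset\{1,\dots,N\}$ with $|S|=s$, define
\begin{equation}\label{def:vS}
t_S(x):=\frac1s\sum_{i\notin S}x_i,\qquad v^S(x)_i:=\begin{cases}-t_S(x)&\text{if }i\in S,\\ x_i&\text{if }i\notin S.\end{cases}
\end{equation}
The vector $x-v^S(x)$ is supported in $S$, and the entries of $v^S(x)$ sum to zero. For $x$ with positive entries, let $P_x$ be the probability on $s$-element sets with $P_x(S)$ proportional to $\prod_{l\in S}x_l$, known as conditional Poisson sampling \cite{Haj}.

\begin{lemma}\label{lem:depth}
If $x\in\R^N$ has positive entries and $g\in\R^N$ is not constant, then
\[
P_x\big(\langle g,v^S(x)\rangle<0\big)\ge\frac{\min_ix_i}{8s^2\|x\|_1}.
\]
\end{lemma}

\begin{proof}
We may assume that $\min_ig_i=0$ and $\max_ig_i=1$. Put $\Gamma(S)=\sum_{l\in S}g_l\in[0,s]$ and
\[
Y(S)=\langle g,v^S(x)\rangle=\frac1s\sum_{l\in S,\,i\notin S}x_i(g_i-g_l),
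\]
so that $|Y|\le\|x\|_1$. If $S'$ is obtained from $S$ by replacing $l$ with $i$, then $P_x(S)x_i=P_x(S')x_l$ and $\Gamma(S')-\Gamma(S)=g_i-g_l$. Pairing $(S,l,i)$ with $(S',i,l)$, we obtain under $P_x$
\[
-\E[Y\Gamma]=\frac1{2s}\,\E\sum_{l\in S,\,i\notin S}x_i(g_i-g_l)^2\ge\frac{\min_ix_i}{8s},
\]
because for every $S$ some pair $l\in S$, $i\notin S$ has $|g_i-g_l|\ge1/2$. The left-hand side is at most $s\|x\|_1P_x(Y<0)$.
\end{proof}

For $\sigma\in\{0,\pm1\}^n$ with exactly $s$ nonzero entries, consider the cone
\[
D_\sigma:=\{\xi-t\sigma:\ t\ge0,\ \xi=0\text{ on }{\rm supp}\,\sigma,\ \|\xi\|_1\le st\}.
\]
It has dimension $n-s+1$, and all these cones are congruent. Up to signs and zero padding, the directions \eqref{def:vS} lie on their $j$-dimensional faces. We now show that a non-negligible part of these faces is bad for some signal.

\begin{proposition}\label{prop:mass}
Let $h:\R^n\to\R$ be Borel and $1\le j\le n-s$. There is $\ox$ with exactly $s$ nonzero entries such that, for $\sigma=\sign\ox$,
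\[
V_j(D_\sigma,B(\ox))\ge e^{-C\ln^2(s+j)}\,V_j(D_\sigma).
\]
\end{proposition}

\begin{proof}
Let $N=s+j$. By continuity there is $\nu>0$ with $j\,a(\nu)=s\nu$; put $a=a(\nu)$. Draw a uniform $s$-element set $S\subset\{1,\dots,N\}$. Given $S$, draw $x\in\R^N$ with independent entries, of density $f_\nu(u)$ outside $S$ and $uf_\nu(u)/a$ in $S$. Then the law of $S$ given $x$ is $P_x$. Independently, draw a uniform linear map $T:\R^N\to\R^n$ among those sending the basis vectors to signed basis vectors with distinct indices. Put
\[
v=Tv^S(x),\qquad\ox=Tx-v.
\]

\emph{Step 1: the direction $v$ is often bad.} Fix $T$ and call $S$ \emph{good at $x$} if $v\notin B(\ox)$. In that case $H=h\circ T$ satisfies $H(x-\lambda v^S(x))<H(x)$ for all $\lambda\in\,]0,1[$. Let $L=\{g\in\R^N:\sum_ig_i=0\}$. Apply Lemma \ref{lem:cycle} on each translate of $L$ and to each of the finitely many families of sets $S$. By Fubini's theorem, for almost every $x$ the origin is not interior in $L$ to ${\rm conv}\{v^S(x):S\text{ good at }x\}$. Hence there is $g\in L\setminus\{0\}$ with $\langle g,v^S(x)\rangle\ge0$ for all good $S$. Lemma \ref{lem:depth} gives
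\[
\PP(v\in B(\ox))\ge\frac1{8s^2}\,\E\,\frac{\min_ix_i}{\|x\|_1}.
\]
By Lemma \ref{lem:mom}$(a)$, each $x_i$ has mean at most $2a$ and density at most $1/a$ on $]0,a]$. So the events $\min_ix_i<a/(4N)$ and $\|x\|_1>8Na$ have probability at most $1/4$ each, and
\begin{equation}\label{step1}
\PP(v\in B(\ox))\ge2^{-9}N^{-4}.
\end{equation}

\emph{Step 2: comparison with the curvature measure.} Let $t=t_S(x)$, let $z$ be the image under $T$ of $x$ with its entries outside $S$ set to zero, and let $\sigma=\sign z$. Then
\[
\ox=z+t\sigma,\qquad v=t(\omega-\sigma),\qquad\omega\in\Omega_\sigma,
\]
where $\Omega_\sigma$ consists of the vectors of $\ell_1$ norm $s$ with exactly $j$ nonzero entries, all outside ${\rm supp}\,\sigma$. Let $d\omega$ be the $(j-1)$-dimensional Hausdorff measure on $\Omega_\sigma$. Given $z$, the vector $t\omega$ has a uniform signed support and independent magnitudes of density $f_\nu$. So $(t,\omega)$ has conditional density
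\[
q(t,\omega)=c_0\,t^{j-1}\exp\big(-t^2\|\omega\|^2/2-\nu st\big),
\]
where $c_0$ is a normalizing constant.

The rays through $\omega-\sigma$, $\omega\in\Omega_\sigma$, form the relative interiors of the $j$-dimensional faces of $D_\sigma$. The symmetries of $D_\sigma$ act transitively on these faces, so the second factor in \eqref{curv} is the same for all of them. Therefore
\[
V_j(D_\sigma,B)=V_j(D_\sigma)\int_{\{\omega:\,\omega-\sigma\in B\}}p(\omega)\,d\omega,
\]
where $p$ is the probability density proportional to $\int_0^\infty t^{j-1}e^{-t^2(\|\omega\|^2+s)/2}dt$. This integrand is a constant multiple of $\widetilde q(t,\omega):=q(t,\omega)e^{-s(t-\nu)^2/2}$. The total mass of $\widetilde q$ is at most $1$, and $\widetilde q(t,\omega)/t^{j-1}$ decreases in $t$. Hence, for every $t>0$,
\begin{equation}\label{step2}
p(\omega)\ge\int_0^t\widetilde q(t',\omega)\,dt'\ge\frac tj\,e^{-s(t-\nu)^2/2}\,q(t,\omega).
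\end{equation}

\emph{Step 3: the range of $t$.} The variable $t$ has a log-concave density and mean $\nu$. Its variance is at most $ja^2/s^2=\nu a/s\le1/s$. Put $R=17\ln N$ and
\[
I=\{t:\ \sqrt s\,|t-\nu|\le R,\ e^{-R}\nu\le t\le e^R\nu\}.
\]
If $t<e^{-R}\nu$, then any given entry of $x$ outside $S$ is below $e^{-R}ja$, which has probability at most $je^{-R}$. Together with (F5) and Markov's inequality, this gives
\[
\PP(t\notin I)\le(e+j+1)e^{-R}\le3N^{-16}\le2^{-10}N^{-4}.
\]
Let $p^*$ be the supremum of $V_j(D_{\sign\ox},B(\ox))/V_j(D_{\sign\ox})$ over all $\ox$ with exactly $s$ nonzero entries. Fixing $z$ and $t$ fixes $\ox$. So, integrating first in $\omega$ and using \eqref{step1} and \eqref{step2},
\[
2^{-10}N^{-4}\le\PP(v\in B(\ox),\ t\in I)\le p^*\int_I\frac jt\,e^{s(t-\nu)^2/2}\,dt\le2Rj\,e^{R^2/2}p^*.
\]
Any $\ox$ whose ratio is at least $p^*/2$ has the required property.
\end{proof}

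\subsection{On the Number of Measurements}

The next lemma identifies the relevant dimension $j$.

\begin{lemma}\label{lem:delta}
We have $M-2\le\delta(D_\sigma)\le M+1$.
\end{lemma}

\begin{proof}
Sums run over the indices outside ${\rm supp}\,\sigma$. For $v=\xi-t\sigma\in D_\sigma$, add $2\mu(st-\|\xi\|_1)\ge0$ to $2\langle G,v\rangle-\|v\|^2$ and maximize freely over $\xi$ and $t$. The result is $\sum y_i^2+(s\mu-\langle G,\sigma\rangle)^2/s$, whose mean is $M+1$.

Conversely, take $\xi_i=y_i\sign G_i$ and $t=\sum y_i/s$. Then
\[
2\langle G,v\rangle-\|v\|^2=\sum y_i^2+2\mu\sum y_i-2t\langle G,\sigma\rangle-st^2 .
\]
Here $t$ is independent of $\langle G,\sigma\rangle$, and $s\E t^2\le s\mu^2+2$ by Lemma \ref{lem:mom}$(b)$. So the mean is at least $M-2$.
\end{proof}

Proposition \ref{prop:mass} and \eqref{crofton} yield only a small probability of failure. The following auxiliary estimate shows that deleting a few rows of $A$ amplifies it. For convex cones, transitions of this width are established in \cite{ALMT,MT}. Since $B(\ox)$ need not be convex, we include a proof.

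\begin{lemma}\label{lem:amp}
Let $B\subset\R^n$ be analytic, and let $p_i$ be the probability that the kernel of an $i\times n$ standard Gaussian matrix $A_i$ meets $B$. If $b_0,b\ge0$, $p_\ell\ge\Phi(-b_0)$ and $1\le m\le\ell-25(b_0+b)\sqrt\ell$, then $p_m\ge\Phi(b)$.
\end{lemma}

\begin{proof}
Fix $2\le i\le\ell$. Let $f$ be the indicator of $\{\ker A_i\cap B\ne\emptyset\}$ and let $f=\sum_df_d$ be its Hermite decomposition by degree. For a unit vector $u\in\R^i$, let $\overline f$ be the conditional expectation of $f$ given $(I-uu^\top)A_i$, and let $f'$ be the indicator that the kernel of this last matrix meets $B$. Then $\overline f\le f'$ and $\E f'=p_{i-1}$, so
\begin{equation}\label{amp1}
\E[f(f-\overline f)]=\E[\overline f(1-\overline f)]\le\E[f'-\overline f]=p_{i-1}-p_i .
\end{equation}
Identify $f_d$ isometrically with a tensor in $(\R^i)^{\otimes d}\otimes(\R^n)^{\otimes d}$. The conditional expectation acts as $(I-uu^\top)^{\otimes d}$ on the first group of factors. Thus the left-hand side of \eqref{amp1} equals $\sum_d\|Q_uf_d\|^2$, where $Q_u=I-(I-uu^\top)^{\otimes d}$. Note that $Q_u$ is the orthogonal projection onto the range of $Z_u=\sum_{l=1}^d(uu^\top)^{(l)}$; superscripts indicate the factors acted upon.

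Now let $u$ be uniform on the sphere. Write $E_{\alpha\alpha'}$ for the matrix units, $F=\sum E_{\alpha\alpha'}\otimes E_{\alpha'\alpha}\preceq I$ and $W=\sum E_{\alpha\alpha'}\otimes E_{\alpha\alpha'}$. The second and fourth moments of $u$ give
\[
\E Z_u=\frac diI,\qquad\E Z_u^2=\frac diI+\frac1{i(i+2)}\sum_{l\ne l'}(I+F+W)^{(l,l')}.
\]
The operators $J_{\alpha\alpha'}=\sum_l(E_{\alpha\alpha'}-E_{\alpha'\alpha})^{(l)}$ are skew-symmetric, so the usual Casimir computation yields
\[
0\preceq-\sum_{\alpha<\alpha'}J_{\alpha\alpha'}^2=d(i-1)I+\sum_{l\ne l'}(F-W)^{(l,l')}.
\]
Consequently $\E Z_u^2\preceq(2d/i+3d^2/i^2)I$. Since $\frac di\|f_d\|^2=\E\langle Q_uf_d,Z_uf_d\rangle$, the Cauchy--Schwarz inequality gives, with $\rho=\cos(1/\sqrt\ell)$,
\[
\E\|Q_uf_d\|^2\ge\frac d{2i+3d}\|f_d\|^2\ge\frac15\min\Big\{1,\frac d\ell\Big\}\|f_d\|^2\ge\frac{1-\rho^d}5\|f_d\|^2 .
\]
The sum $\sum_d(1-\rho^d)\|f_d\|^2$ is the probability in (F4) for $U=\{f=1\}$. Put $z_i=\Phi^{-1}(p_i)$ and suppose that $|z_i|\le\sqrt\ell$. By \eqref{amp1}, (F4) and the bivariate normal formula,
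\[
p_{i-1}-p_i\ge\frac1{10\pi}\int_0^{1/\sqrt\ell}\exp\Big(-\frac{z_i^2}{1+\cos\vartheta}\Big)d\vartheta\ge\frac{\varphi(z_i)}{5\sqrt{2\pi e\ell}}\ge\frac{\varphi(z_i)}{21\sqrt\ell},
\]
where we used $2/(1+\cos\vartheta)\le1+\vartheta^2$ on $[0,1]$. On the other hand,
\[
\Phi\Big(z_i+\frac1{25\sqrt\ell}\Big)-\Phi(z_i)\le\frac{e^{1/25}\varphi(z_i)}{25\sqrt\ell}\le\frac{\varphi(z_i)}{21\sqrt\ell}.
\]
Hence $z_{i-1}\ge z_i+1/(25\sqrt\ell)$. If $z_m<b$, then by monotonicity all $z_i$ with $m\le i\le\ell$ lie in $[-b_0,b]\subset[-\sqrt\ell,\sqrt\ell]$. Adding the increments gives $z_m\ge b$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $1\le s<n$ and every Borel function $h:\R^n\to\R$, there is $\ox\in\Sigma_s$ such that, whenever $b\ge0$ and
\begin{equation}\label{range}
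1\le m\le M-C\sqrt M\,\big(\ln(M+s)+b\big),
\end{equation}
we have $\ker A\cap B(\ox)\ne\emptyset$ with probability at least $1-e^{-b^2/2}$. On this event, either $\ox$ is not the unique minimizer of $h$ on $K$, or there is no $\kappa\in\,]0,1]$ for which $h$ is $\kappa$-quasar-convex on $K$ with respect to $\ox$.
\end{theorem}

\begin{proof}
By enlarging $C$, we make \eqref{range} empty for all $M$ below any given constant, so we may assume that $M$ is large. The numbers $V_j=V_j(D_\sigma)$ and $\delta=\delta(D_\sigma)$ do not depend on $\sigma$. By (F1) and Chebyshev's inequality, the indices with $|j-\delta|\le3\sqrt\delta$ carry mass at least $7/9$. Also $V_{n-s+1}\le1/2$, because $D_\sigma$ lies in a half-space of its span, and $V_j=0$ for larger $j$. Hence some $j\le n-s$ satisfies
\[
|j-\delta|\le3\sqrt\delta,\qquad V_j\ge\frac5{18(6\sqrt\delta+1)}.
\]
By Lemma \ref{lem:delta}, the integer $\ell=j-1$ lies between $M-4\sqrt M$ and $2M$.

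Take $\ox$ from Proposition \ref{prop:mass} and $B=B(\ox)$. By \eqref{crofton},
\[
p_\ell\ge e^{-C\ln^2(M+s)}\ge\Phi(-b_0),\qquad b_0=\sqrt{2C}\,\ln(M+s).
\]
If the constant in \eqref{range} is large enough, then $m\le\ell-25(b_0+b)\sqrt\ell$. Lemma \ref{lem:amp} gives $p_m\ge\Phi(b)\ge1-e^{-b^2/2}$. The last assertion is Remark \ref{rem:bad}.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] The theorem applies to any notion of generalized convexity that forces $h$ to increase strictly along the rays of $K$ issuing from $\ox$.
\item[$(ii)$] It also covers unconstrained formulations $h(x)+\psi(Ax-A\ox)$ with an arbitrary real-valued loss $\psi$, since the loss is constant on $K$. On the event of the theorem, such a function cannot be quasar-convex on $\R^n$ with unique minimizer $\ox$.
\end{itemize}
\end{remark}

For regularizers with convex sublevel sets, the barrier is higher by almost $s$. The argument is the familiar passage to the convex hull of the signals (compare \cite{CM,CRPW}); we give it because we need an error smaller than $s$.

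\begin{proposition}\label{prop:qcx}
Let $h:\R^n\to\R$ be quasiconvex. There is $\ox\in\Sigma_s$ such that, if $b\ge1$ and $1\le m\le M+s-3s/\mu^2-Cb\sqrt{M+s}$, then with probability at least $1-2/b^2$ the point $\ox$ is not the unique minimizer of $h$ on $K$.
\end{proposition}

\begin{proof}
Let $\ox$ maximize $h$ over the vectors of $\{0,\pm1\}^n$ with exactly $s$ nonzero entries. Then $h\le h(\ox)$ on their convex hull $\{x:\|x\|_\infty\le1,\ \|x\|_1\le s\}$. After changing signs, $\ox=-1$ on its support $S$, and the cone of feasible directions of this polytope at $\ox$ is
\[
D=\Big\{v:\ v_S\ge0,\ \|v_{S^c}\|_1\le\sum_{i\in S}v_i\Big\}.
\]
It suffices that $\ker A$ contain a nonzero vector of $D$.

Put $\zeta=\frac1s\big(\sum_{i\notin S}y_i-\sum_{i\in S}(G_i+\mu)\big)_+$, so that $s\E\zeta^2\le3$ by Lemma \ref{lem:mom}$(b)$. Define $v\in D$ by $v_i=y_i\sign G_i$ outside $S$ and $v_i=(G_i+\mu)_++\zeta$ in $S$. For $i\in S$,
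\[
2G_iv_i-v_i^2=G_i^2-(\max\{\mu,-G_i\}+\zeta)^2 .
\]
The number $Q=s\E\max\{\mu,-G_1\}^2$ is at most $s\mu^2+s\min\{1,3/\mu^2\}$. By (F1) and Minkowski's inequality,
\[
\delta(D)\ge M+s\mu^2+s-(\sqrt Q+\sqrt3)^2\ge M+s-3s/\mu^2-C\sqrt{M+s}.
\]
Chebyshev's inequality now gives $\sum_{j>m}V_j(D)\ge1-2/b^2$, and \eqref{crofton} concludes the proof.
\end{proof}

\section{A Matching Regularizer and the Proximal Point Algorithm}\label{sec:04}

\subsection{The Example}

Let $\|x\|_{(r)}$ be the sum of the $r$ largest numbers $|x_i|$. For large $n/s$, define
\begin{equation}\label{def:h0}
h_0(x):=\|x\|_1-\theta\|x\|_{(r)},\qquad\theta:=\mu^{-3/2},\qquad r:=s+\lceil s\sqrt\mu\,\rceil .
\end{equation}
By Lemma \ref{lem:mom}$(b)$, we have $\theta\le1/2$ and $r\le n$. Penalties of this form are known as two-level $\ell_1$ penalties \cite{HLSVS}, and $\theta=1$ gives the trimmed lasso (see \cite{ABN}). What matters here is the calibration $\mu^{-2}\ll\theta\ll\mu^{-1}$ and $r\gg s$.

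\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $n/s\ge C$, $\ox\in\Sigma_s$, $b\ge1$, $\kappa_0:=\mu^{-5/2}/5$ and
\[
m\ge M+C\big(s/\sqrt\mu+b\sqrt M+b^2\big).
\]
Then, with probability at least $1-e^{-b^2/2}$, the point $\ox$ is the unique minimizer of $h_0$ on $K$ and the following assertions hold:
\begin{itemize}
\item[$(a)$] $h_0$ is $\kappa_0$-quasar-convex on $K$ with respect to $\ox$.
\item[$(b)$] $h_0^2$ is $(\kappa_0/2,\,2\kappa_0)$-strongly quasar-convex on $K$ with respect to $\ox$.
\end{itemize}
\end{theorem}

\begin{proof}
By symmetry, assume that $\ox$ is supported in $S=\{1,\dots,s\}$ and that $\ox_1\ge\dots\ge\ox_s\ge0$. For a set $\Lambda$ of $r$ indices, let $w_i=1-\theta$ in $\Lambda$ and $w_i=1$ outside $\Lambda$. Then $h_0(x)=\min_\Lambda\sum_iw_i|x_i|$, so $h_0$ is nonnegative and $1$-Lipschitz for the $\ell_1$ norm.

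Call a pair $(v,g)$ \emph{admissible} if $g_i=w_i\sign x_i$, where $x=\alpha\ox+v$ for some $\alpha>0$ and $\Lambda$ indexes $r$ largest numbers $|x_i|$. Admissibility is preserved by positive scaling of $v$. The function $t\mapsto h_0(\ox+tv)$ is piecewise affine, and for all but finitely many $t>0$ its slope is $\langle g,v\rangle$ for an admissible pair $(v,g)$.

\emph{Step 1: a bound for all admissible pairs.} Fix such a pair and put $\tau=\min_{i\in\Lambda}|x_i|$. We bound the terms
\[
T_i:=2G_iv_i-v_i^2-2\mu g_iv_i .
\]
For $i\notin S$ we have $g_iv_i=w_i|v_i|$. Hence $T_i\le y_i^2$ if $i\notin\Lambda$, while for $i\in\Lambda$
\[
T_i\le2(y_i+\mu\theta)|v_i|-v_i^2\le2(y_i+\mu\theta)^2-v_i^2/2\le4y_i^2+4\mu^2\theta^2-\tau^2/2 .
\]
Since $r-s\le|\Lambda\setminus S|\le r$, it follows that
\begin{equation}\label{off}
\sum_{i\notin S}T_i\le\sum_{i\notin S}y_i^2+3\Big(r\sum_{i\notin S}y_i^4\Big)^{1/2}+4r\mu^2\theta^2-\frac{r-s}2\,\tau^2 .
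\end{equation}

For $i\in S$ we have $g_iv_i\ge w_iv_i$, because $v_i>0$ implies $x_i>0$. Hence
\[
T_i\le(G_i-\mu w_i)^2-(G_i-\mu w_i-v_i)^2 .
\]
If $i\in\Lambda$, this is at most $(G_i-\mu)^2+2\mu\theta|G_i|-\mu^2\theta$. If $i\notin\Lambda$, then $|x_i|\le\tau$, and it is at most $(G_i-\mu)^2-(|G_i-d_i|-\tau)_+^2$, where $d_i=\mu-\alpha\ox_i$. Let $\chi$ be the projection of $\R$ onto $[-R,R]$ with $R=\mu^{1/4}/2$, so that $4R^2=\mu^2\theta$. In both cases,
\[
T_i\le(G_i-\mu)^2+2\mu\theta|G_i|-\big(|\chi(G_i)-\chi(d_i)|-\tau\big)_+^2 .
\]
For every $\alpha$, the vector $(\chi(d_i))_{i\in S}$ lies in the cone $\mathcal M\subset\R^s$ of nondecreasing vectors. With $\eta=\|G_S-\chi(G_S)\|$, the triangle inequality gives
\begin{align*}
\sum_{i\in S}\big(|\chi(G_i)-\chi(d_i)|-\tau\big)_+^2&\ge\big(\dist(G_S,\mathcal M)-\eta-\tau\sqrt s\big)_+^2\\
&\ge\dist^2(G_S,\mathcal M)-2\|G_S\|(\eta+\tau\sqrt s).
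\end{align*}
Adding \eqref{off} and maximizing over $\tau$, we obtain for all admissible pairs
\begin{equation}\label{Xbound}
2\langle G,v\rangle-\|v\|^2-2\mu\langle g,v\rangle\le X_1+X_2,
\end{equation}
where
\begin{align*}
X_1&=\sum_{i\notin S}y_i^2+\sum_{i\in S}(G_i-\mu)^2-\dist^2(G_S,\mathcal M),\\
X_2&=3\Big(r\sum_{i\notin S}y_i^4\Big)^{1/2}+4r\mu^2\theta^2+2\mu\theta\|G_S\|_1+2\eta\|G_S\|+\frac{2s\|G_S\|^2}{r-s}.
\end{align*}
By (F1), $\E X_1=M+\sum_{i\le s}1/i$; the last term of $X_1$ is what saves $s$ measurements. Each term of $X_2$ has mean at most $Cs/\sqrt\mu$. This follows from Lemma \ref{lem:mom}$(b)$, the choices \eqref{def:h0} and $\E\eta^2=s\E(|G_1|-R)_+^2\le Cs/\mu$.

\emph{Step 2: the kernel avoids small slopes.} Let $\varepsilon=\mu^{-5/2}$, and let $\Omega$ be the set of unit vectors $v$ with $\langle g,v\rangle\le\varepsilon\sqrt s$ for some admissible pair $(v,g)$. Applying \eqref{Xbound} to all positive multiples of a unit vector $v$ gives $(\langle G,v\rangle-\mu\langle g,v\rangle)_+^2\le X_1+X_2$. Hence $w(\Omega)\le\sqrt{\E(X_1+X_2)}+\varepsilon\mu\sqrt s$. As $s\mu^2\le M\le s\mu^2+2s$, this yields
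\[
w(\Omega)^2\le M+1+\ln s+Cs/\sqrt\mu .
\]
By (F3), $\ker A$ misses $\Omega$ with probability at least $1-e^{-b^2/2}$.

On this event, every admissible pair with $v\in\ker A$ satisfies $\langle g,v\rangle\ge\varepsilon\sqrt s\|v\|\ge\varepsilon\|v_S\|_1$. It also satisfies $\langle g,v\rangle\ge\frac12\|v_{S^c}\|_1-\|v_S\|_1$. Therefore $\|v\|_1\le(2+3/\varepsilon)\langle g,v\rangle\le\langle g,v\rangle/\kappa_0$.

\emph{Step 3: conclusion.} Let $x\in K$, $v=x-\ox$ and $x_\lambda=\lambda\ox+(1-\lambda)x$ with $\lambda\in[0,1]$. Integrating the slopes gives
\[
h_0(x)-h_0(x_\lambda)\ge\kappa_0\lambda\|v\|_1 .
\]
The case $\lambda=1$ shows that $\ox$ is the unique minimizer, and $\|v\|_1\ge h_0(x)-h_0(\ox)$ proves $(a)$. Moreover,
\[
h_0^2(x)-h_0^2(x_\lambda)\ge\kappa_0\lambda\|v\|_1\big(h_0(x)+h_0(\ox)\big)\ge\kappa_0\lambda\max\big\{h_0^2(x)-h_0^2(\ox),\ \kappa_0\|v\|^2\big\}.
\]
Bounding the maximum from below by the average proves $(b)$.
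\end{proof}

\subsection{Convergence Analysis}

On the event of Theorem \ref{thm:upper}, the regularizer $h_0^2$ satisfies \eqref{contr} with $c=\kappa_0^2$, which is of order $\ln^{-5/2}(n/s)$. Conversely, a single bad direction rules out \eqref{contr}, whichever proximal point is selected.

\begin{proposition}\label{prop:ppa}
Let $h:\R^n\to\R$ be lsc and bounded below, and suppose that $\ker A\cap B(\ox)\ne\emptyset$. There are points $z_\beta$ on a fixed compact segment of $K\setminus\{\ox\}$ such that
\[
\dist\big(\ox,\Prox_{\beta h}(K,z_\beta)\big)\ge(1-o(\beta))\|z_\beta-\ox\|\quad\text{as }\beta\downarrow0 .
\]
In particular, \eqref{contr} fails for every $c>0$.
\end{proposition}

\begin{proof}
Take a unit vector $v\in\ker A$ and $0<t_1<t_2$ with $h(\ox+t_2v)\le h(\ox+t_1v)$. Put
\[
e_\beta(t)=\min_{x\in K}\Big(h(x)+\frac1{2\beta}\|x-\ox-tv\|^2\Big).
\]
The function $e_\beta(t)-t^2/(2\beta)$ is finite and concave, so $e_\beta$ is locally Lipschitz. Wherever it is differentiable,
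\[
\beta e_\beta'(t)=t-\langle p-\ox,v\rangle,\quad\forall\,p\in\Prox_{\beta h}(K,\ox+tv).
\]
Furthermore, $e_\beta(t)\to h(\ox+tv)$ as $\beta\downarrow0$ \cite[Theorem 1.25]{RW}. Hence $\eta_\beta:=(e_\beta(t_2)-e_\beta(t_1))_+/(t_2-t_1)$ tends to $0$. Choose $t_\beta\in[t_1,t_2]$ with $e_\beta'(t_\beta)\le\eta_\beta$ and put $z_\beta=\ox+t_\beta v$. Every $p\in\Prox_{\beta h}(K,z_\beta)$ then satisfies
\[
\|p-\ox\|\ge\langle p-\ox,v\rangle\ge t_\beta-\beta\eta_\beta\ge(1-\beta\eta_\beta/t_1)\|z_\beta-\ox\|.\qedhere
\]
\end{proof}

To summarize, consider three properties of problem \eqref{main:p}:
\begin{itemize}
\item[(P1)] $\ox$ is the unique minimizer, and $h$ is $\kappa$-quasar-convex on $K$ with respect to $\ox$ for some $\kappa\in\,]0,1]$.
\item[(P2)] $h$ is strongly quasar-convex on $K$ with respect to $\ox$.
\item[(P3)] Estimate \eqref{contr} holds for some $c>0$.
\end{itemize}

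\begin{corollary}\label{cor:main}
Let $n/s\to\infty$ with $s\ge\ln^2(n/s)$, fix $\varepsilon>0$, and recall that $m_1=M+s$. Then the following assertions hold:
\begin{itemize}
\item[$(a)$] If $m\ge m_1-(1-\varepsilon)s$, then $h=h_0^2$ satisfies {\rm (P1)--(P3)} with probability tending to $1$, for every deterministic sequence of signals $\ox\in\Sigma_s$.
\item[$(b)$] If $m\le m_1-(1+\varepsilon)s$, then for every sequence of lsc regularizers that are bounded below, there are signals $\ox\in\Sigma_s$ for which {\rm (P1)--(P3)} all fail with probability tending to $1$.
\item[$(c)$] If $m\le m_1-\varepsilon s$, then for every sequence of regularizers that are quasiconvex on $\R^n$, there are signals $\ox\in\Sigma_s$ which, with probability tending to $1$, are not the unique solution of \eqref{main:p}.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:mom}$(b)$, $\mu\to\infty$ and $M\le Cs^{3/2}$. With $b=s^{1/8}$, all error terms in Theorems \ref{thm:lower} and \ref{thm:upper} and in Proposition \ref{prop:qcx} are $o(s)$. Since (P2) implies (P1) and (P3), the assertions follow from these three results and Proposition \ref{prop:ppa}.
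\end{proof}

\begin{remark}
Part $(b)$ concerns the worst signal and an estimate that is required for all step sizes. It does not exclude a regularizer adapted to a restricted family of signals, or one built from $A$ and $A\ox$. Nor does it exclude convergence of PPA for one large value of $\beta$, or convergence in which the distance to $\ox$ does not contract at every step.
\end{remark}

\section{Conclusions}\label{sec:05}

For Gaussian measurements, worst-case $s$-sparse signals and regularizers fixed in advance, the quasar-convex theory of PPA cannot be applied substantially below $m_1-s$ measurements. When $n/s\to\infty$ and $s\ge\ln^2(n/s)$, this value is the threshold up to $o(s)$, both for quasar-convexity and for the contraction estimate \eqref{contr}. Quasar-convex regularizers are then strictly stronger than convex ones, but their relative advantage is only $(1+o(1))/(2\ln(n/s))$.

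Two questions remain open. For a fixed ratio $n/s$, Theorem \ref{thm:lower} still holds, but our example matches it only up to $O(s/\ln^{1/4}(n/s))$, and only when that ratio is large. We also do not know the corresponding thresholds for block-sparse vectors and low-rank matrices, where Lemma \ref{lem:depth} would need a replacement.

\end{document}
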